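# Communicating through the noisy Voter Model: capacity and squared influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information per iteration a controlled agent of the synchronous noisy voter model can send to an observed agent. For every noise level $0<\epsilon<1/2$, we show that this capacity is comparable to the *square* of the influence measured by forcing. The constants depend on $\epsilon$ but not on the network, and the result holds even if the sender sees every vote. On a line of $n$ agents, the capacity is within absolute constant factors of $\sqrt{\epsilon+1/n}\,e^{-2n/\ell_c}$, where $\ell_c$ is the control length. The square law extends to any fixed number of observed agents. For $\epsilon\le 0.01$ and unboundedly many observed agents, the capacity can exceed 0.95 bit while the sum of the squared influences tends to zero.

*Keywords:* voter model, channel capacity, feedback, control length

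## 1. Introduction

The effect of one agent of a network on another can be measured in two ways. We may force the first agent and record the shift in the mean vote of the second. We may also let the first agent encode a message in its votes, and ask at what rate the second agent reveals it. The first quantity, the influence $h$, solves a linear system. The second is the capacity of a channel with exponentially many hidden states.

Toupance, Lefèvre and Chopard [1] proposed to relate control and communication in the voter model. On a line, they showed that the influence is $e^{-n/\ell_c}$, and compared it with the capacity of a cascade of memoryless binary channels. That cascade leaves out the fact that each voter also listens to itself. Here we ask whether the influence determines the capacity of the actual dynamics, on an arbitrary network. For a fixed positive noise it does, up to constant factors: the capacity is of order $h^2$.

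The difficulty is the upper bound. The influence controls only the mean vote, whereas the receiver may use any pattern in the record, and the sender may adapt to the state of the network. The closest general tools we know are the path bounds of Evans and Schulman [2] and of Polyanskiy and Wu [3], and the reduction of the voter model to noisy trees by Cox, Peres and Steif [4], based on [5]. They estimate the loss along each path separately. As explained in section 3.1, this can miss the square entirely, and it misses the decay rate on the line.

Quadratic expansions of capacity are known when the signal tends to zero in a given channel model [6, 7]. Our bound is uniform over all networks. This requires uniform control of the dynamics conditioned on the observations, which does not follow from ergodicity alone [8]. For a driven Ising lattice, information rates between two spins were studied numerically in [9].

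Section 2 defines the channel. Section 3 proves the square law and examines large sets of observed agents. Section 4 treats the line, and section 5 compares the capacity with the Gramian and the delayed mutual information. Two computations are deferred to the appendices.

## 2. The Voter Model as a channel

### 2.1. Dynamics, influence and capacity

The agents $1,\dots,n$ are free and agent $0$ is controlled. Votes are written $s_i(t)\in\{-1,1\}$. A free agent $i$ gives weight $P_{ij}\ge0$ to agent $j$, with $\sum_{j=0}^nP_{ij}=1$. In [1] these weights are uniform on a neighborhood. Put $\theta=1-2\epsilon$ and $a_{ij}=\theta P_{ij}$. The free agents start from independent fair votes and update independently according to

$$\mathbb P\big(s_i(t+1)=\sigma\mid\text{past}\big)=\epsilon+\sum_{j=0}^n a_{ij}\mathbf 1\{s_j(t)=\sigma\}.\tag{2.1}$$

The receiver observes a set $S$ of $m$ free agents. We write $Y_t=(s_v(t))_{v\in S}$ and $Y^T=(Y_1,\dots,Y_T)$. Let $A=(a_{ij})_{i,j\ge1}$, $b=(a_{i0})_{i\ge1}$ and $G=\sum_{k\ge0}A^k$, and define

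$$h_i=(Gb)_i,\qquad g=\mathbf 1_S^{\mathsf T}G,\qquad h(\tau)=\mathbf 1_S^{\mathsf T}A^{\tau-1}b .$$

The *influence* $h_i$ is the limiting mean vote of $i$ when agent $0$ is forced to $1$. The total influence on $S$ is

$$h=\sum_{v\in S}h_v=\sum_{\tau\ge1}h(\tau)=gb.$$

We assume $h>0$, since otherwise agent $0$ has no effect on $S$.

A *strategy* chooses $s_0(t)$ from all earlier votes and the free votes at time $t$. The sender selects its strategy according to a message $M$, which includes any private randomness and is independent of the randomness of the network. With information in nats, let

$$C=\liminf_{T\to\infty}\frac1T\sup I(M;Y^T),\qquad C_{\rm fb}=\limsup_{T\to\infty}\frac1T\sup I(M;Y^T).$$

For $C$, the votes of agent $0$ may depend on $M$ only. For $C_{\rm fb}$, all strategies are allowed. Our channels are indecomposable finite-state channels, so $C$ is the usual operational capacity [10]. By Fano's inequality, $C_{\rm fb}$ bounds the rate of any reliable code with feedback.

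### 2.2. Lineages

We use the standard graphical representation (see [4]). Each site $(i,t)$ with $i,t\ge1$ receives an independent *mark*. With probability $a_{ij}$ the mark is an arrow to $(j,t-1)$, whose vote is copied. With probability $\epsilon$ each, it is a sign $+$ or $-$, which becomes the vote.

The *lineage* of a site is obtained by following arrows. It ends at a sign, at time $0$, or at agent $0$. Two lineages move independently until they meet. The *weight* of a path of agents is the product of the $a_{ij}$ along it. Thus $h$ is the total weight of the paths from $S$ to $0$, and $g_i$ that of the paths from $S$ to $i$.

## 3. Capacity and influence on an arbitrary network

### 3.1. The square law

Let $\mathbb P^\circ$ be the law of the system when agent $0$ votes by independent fair coins.

**Theorem 1.** *For $0<\epsilon<1/2$ and $m\ge1$ there is a constant $K=K(\epsilon,m)$ with the following properties, on every network and for every set $S$ of $m$ free agents. The law $\mathbb P^\star$ produced by any strategy satisfies*

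$$\left|\ln\frac{\mathbb P^\star(Y_t=y_t\mid Y^{t-1}=y^{t-1})}{\mathbb P^\circ(Y_t=y_t\mid Y^{t-1}=y^{t-1})}\right|\le Kh\tag{3.1}$$

*for every $t\ge1$ and every record $y^t$. Moreover,*

$$\frac{\epsilon}{32m^2}\,h^2\le C\le C_{\rm fb}\le 2K^2h^2.\tag{3.2}$$

For comparison, conditioning on who listens to whom as in [4], and then applying [2], gives

$$C\le\ln2\sum_\tau\theta^\tau h(\tau).\tag{3.3}$$

For a single agent giving weight $p$ to agent $0$ and $1-p$ to itself, (3.3) is of order $p$ as $p\to0$, whereas (3.2) is of order $p^2$. On the line, (3.3) decays like $[\theta^2/(2-\theta^2)]^n$, which is exponentially larger than $h^2=[\theta/(2-\theta)]^{2n}$.

The constant $K$ that we obtain is very large for small $\epsilon$. Without feedback, Appendix B proves the explicit alternative

$$C\le\frac{h^2}{16\epsilon^4}\Big(2+\ln\frac mh\Big).\tag{3.4}$$

### 3.2. Signalling by slow forcing

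**Lemma 1.** *Let $S=\{v\}$. Suppose that $\sum_{\tau=d}^{d+L}h(\tau)\ge h/2$ for some integers $d,L\ge1$. Suppose also that, for every $t$,*

$$\sum_{t'}\mathbb P\big(\text{the lineages of }(v,t)\text{ and }(v,t')\text{ meet}\big)\le\chi.$$

*Then $C\ge h^2/[16(\chi+Lh^2)]$.*

*Proof.* Take independent fair signs $U_j$, and let $s_0(t)=U_j$ for $2Lj\le t<2L(j+1)$. Let $F_j$ be the sum of the $Y_t$ with $L\le t-2Lj-d<2L$. Since $\mathbb E[Y_t\mid U]=\sum_{\tau\le t}h(\tau)s_0(t-\tau)$, we have $\mathbb E[U_jF_j]\ge Lh/2$.

Two disjoint lineages contribute to $\mathbb E[Y_tY_{t'}]$ only if both reach agent $0$, which has probability at most $h^2$. Hence $\mathbb EF_j^2\le L\chi+L^2h^2$. Whenever $Y^T$ determines $F_j$, the Pinsker and Cauchy–Schwarz inequalities give

$$I(U_j;Y^T)\ge\tfrac12\mathbb E\big[\mathbb E[U_j\mid Y^T]^2\big]\ge\frac{\mathbb E[U_jF_j]^2}{2\,\mathbb EF_j^2}\ge\frac{Lh^2}{8(\chi+Lh^2)}.$$

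There are $T/2L-O(1)$ such blocks, and $I(U;Y^T)\ge\sum_jI(U_j;Y^T)$ by independence. ∎

On any network, the two lineages meet with probability at most $\theta^{|t-t'|}$, so we may take $\chi=1/\epsilon$. Also $\sum_{\tau>L}h(\tau)\le\theta^L$. We may therefore take $d=1$ and $L=\lceil\ln(2/h)/2\epsilon\rceil$, for which $Lh^2\le1/\epsilon$. This gives $C\ge\epsilon h^2/32$ when $m=1$. In general we use an agent with $h_v\ge h/m$, which proves the lower bound in (3.2).

### 3.3. Lineages conditioned on the observations

We call the process *neutral* if the sites $(0,t)$, $t\ge1$, carry independent fair signs. Its initial configuration may have any law independent of the marks. To *pin* a free site is to replace its mark by a prescribed sign. We always work up to a finite time.

In a neutral process, with or without pinned sites, the marks are conditionally independent given all the votes. Indeed, the conditioning only requires each mark separately to agree with the votes. At an unpinned free site the agreeing sign has weight $\epsilon$, and the arrows have total weight at most $\theta$. Consequently

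$$\mathbb P(\text{arrow}\mid\text{votes})\le\beta:=\frac{\theta}{\theta+\epsilon}<1,\qquad \mathbb P(\text{arrow from }i\text{ to }j\mid\text{votes})\le\frac{a_{ij}}\epsilon.\tag{3.5}$$

These bounds lose a constant factor at each step, which is too much along a long lineage. We now show that the loss is negligible far from the receiver.

Fix $\alpha\in(0,1)$ with $\beta^{1-\alpha}\epsilon^{-\alpha}<1$, and put $K_1=m/(1-\beta^{1-\alpha}\epsilon^{-\alpha})$. Given $\delta<1$, call a free agent *remote* if $g_i<\delta$, and *near* otherwise. Observed agents are near. Put $\varphi_i=2K_1g_i^\alpha$ for remote agents, and $\varphi_i=0$ for all others. Appendix A shows that we can choose $\delta=\delta(\epsilon,m)$ so that $K_1\delta^\alpha\le1/2$ and

$$\sum_{\text{paths from }S\text{ to }0}\text{weight}\times\prod_{i\text{ on the path}}(1+\varphi_i)\le2h,\tag{3.6}$$

where repeated visits are counted in the product.

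**Lemma 2.** *Consider a neutral process with any set of pinned sites, and an event $E$ determined by the observed votes. Pinning one more site $(i,t)$, with $i$ remote, multiplies $\mathbb P(E)$ by at most $1+\varphi_i$.*

*Proof.* Let $\mathbb P'$ be the new law. Let $N$ be the event that no lineage of an observed site visits $(i,t)$. Applying (3.5) to the observed sites at each time $t+k$, we get

$$\mathbb P'(N^c\mid E)\le\sum_{k\ge0}\min\big(m\beta^k,\epsilon^{-k}g_i\big)\le K_1g_i^\alpha\le\tfrac12 .$$

The event $N$ does not depend on the mark of $(i,t)$, and on $N$ neither do the observed votes. Thus

$$\mathbb P(E)\ge\mathbb P(E\cap N)=\mathbb P'(E\cap N)\ge(1-K_1g_i^\alpha)\,\mathbb P'(E).$$

We conclude with $(1-x)^{-1}\le1+2x$ for $0\le x\le1/2$. ∎

Fix a record $y$ and write $E_t=\{Y^t=y^t\}$, with $E_0$ the sure event. For $r\ge1$, let $R_r$ be the event that the lineage of some near agent at time $r$ visits only remote agents at times $r-1,\dots,1$ and ends at $(0,0)$.

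**Lemma 3.** *There are numbers $q_r$, independent of the record and of the initial law, such that $\sum_rq_r\le4h/\delta$ and $\mathbb P(R_r\mid E_{r-1})\le q_r$ in every neutral process without pins.*

*Proof.* Fix a path $i_0,\dots,i_{r-1},0$ with $i_0$ near and $i_1,\dots,i_{r-1}$ remote. Suppose that its arrows are present and that $s_0(0)=\sigma$. Up to time $r-1$, the votes are then those obtained by pinning the sites $(i_l,r-l)$, $1\le l<r$, to $\sigma$. We apply Lemma 2 to these sites one at a time, and sum over $\sigma$ and over the paths. This gives $\mathbb P(R_r\cap E_{r-1})\le q_r\mathbb P(E_{r-1})$, with

$$q_r=2\sum a_{i_0i_1}\cdots a_{i_{r-1}0}\prod_{l=1}^{r-1}(1+\varphi_{i_l}).$$

Now multiply each term by $g_{i_0}/\delta\ge1$. The factor $g_{i_0}$ prefixes an arbitrary path from $S$ to $i_0$. Each path from $S$ to $0$ arises at most once, because the junction is its last visit to a near agent. Hence (3.6) gives $\sum_r q_r\le4h/\delta$. ∎

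### 3.4. The effect of a single vote

**Lemma 4.** *There are $K_2=K_2(\epsilon,m)$ and, for each network and set $S$, numbers $e_t\ge0$ with $\sum_{t\ge1}e_t\le K_2h$, such that the following holds. Consider any neutral process without pins in which $s_0(0)$ is fair and independent of the other initial votes. Let $\psi=s_0(0)f(s_1(0),\dots,s_n(0))$ with $|f|\le1$. For every record, the numbers $\psi_t=\mathbb E[\psi\mid E_t]$ satisfy $|\psi_t-\psi_{t-1}|\le e_t$.*

*Proof.* Take two independent copies of the process, conditioned on $E_t$ and on $E_{t-1}$ respectively. In each copy, call a site *active* if it lies on the lineage of a site whose vote is prescribed by the conditioning. Call $r\in\{0,\dots,t-1\}$ a *cut* if, in both copies, no active site at time $r+1$ carries an arrow.

The event that $r$ is the largest cut depends only on the marks at times $>r$. On this event, those marks determine the prescribed votes after time $r$. Given these marks, each copy up to time $r$ therefore has law $\mathbb P(\cdot\mid E_r)$. The two conditional means of $\psi$ agree, so only the event that there is no cut contributes to $\psi_t-\psi_{t-1}$.

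If $(0,0)$ is inactive in a copy, reversing $s_0(0)$ in that copy preserves the conditioning and the cuts, and changes the sign of $\psi$. This case contributes zero. If $(0,0)$ is active, a lineage reaching it has a last near site, at some time $r\ge1$, and $R_r$ occurs. Writing $N_r$ for the event that none of $r,\dots,t-1$ is a cut, we obtain

$$|\psi_t-\psi_{t-1}|\le\sum_{\text{both copies}}\ \sum_r\mathbb P(N_r,\ R_r\text{ occurs in that copy}),\tag{3.7}$$

where $1\le r\le t$ for the first copy and $1\le r\le t-1$ for the second.

Fix a copy. Condition on its marks at times $>r$ and on the other copy. This determines $N_r$, and the number $n_r$ of active sites at time $r$ in the chosen copy. The remaining conditioning is $E_{r-1}\cap B$, where $B$ prescribes the votes of these $n_r$ sites. Since $\mathbb P(B\mid E_{r-1})\ge\epsilon^{n_r}$, Lemma 3 bounds the conditional probability of $R_r$ by $\epsilon^{-n_r}q_r$.

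Let $X_l$ be the number of arrows leaving active sites at time $t+1-l$, in the two copies together, so that $X_0=0$. Then $n_r\le X_{t-r}+m$, and $N_r=\{X_1,\dots,X_{t-r}>0\}$. Condition on all votes and reveal the marks backwards in time. By (3.5), we can couple $(X_l)$ below the Markov chain

$$\bar X_0=0,\qquad\bar X_{l+1}\sim\operatorname{Bin}(\bar X_l+2m,\beta).$$

Hence (3.7) is at most

$$e_t:=2\sum_{r=1}^tq_r\kappa_{t-r},\qquad\kappa_l=\mathbb E\big[\epsilon^{-\bar X_l-m};\ \bar X_1,\dots,\bar X_l>0\big].$$

This chain is irreducible. It has a stationary law $\nu$, namely that of a sum of independent variables $\operatorname{Bin}(2m,\beta^k)$, $k\ge1$. An excursion from $0$ visits $x$ on average $\nu(x)/\nu(0)$ times. Therefore

$$\sum_{l\ge0}\kappa_l=\epsilon^{-m}\sum_x\epsilon^{-x}\frac{\nu(x)}{\nu(0)}=\epsilon^{-m}\prod_{k\ge1}\Big(1+\frac{\beta^k}{\epsilon(1-\beta^k)}\Big)^{2m}<\infty .$$

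We may take $K_2=8\delta^{-1}\sum_l\kappa_l$. ∎

### 3.5. Arbitrary strategies

We can now complete the proof of Theorem 1. Both probabilities in (3.1) lie in $[\epsilon^m,1]$. If $K_2h>1/2$, then (3.1) holds as soon as $K\ge2K_2m\ln(1/\epsilon)$. Assume therefore that $K_2h\le1/2$. As $\psi_0=0$, Lemma 4 gives $|\psi_t|\le1/2$ for all $t$.

Let $\mathbb P^k$ be the law obtained when agent $0$ follows its strategy before time $k$ and votes by fair coins from time $k$ on. Then $\mathbb P^0=\mathbb P^\circ$, while $\mathbb P^t$ and $\mathbb P^\star$ give the same law to $Y^t$.

Fix $k<t$, condition on $E_k$, and move the origin of time to $k$. Under both $\mathbb P^k$ and $\mathbb P^{k+1}$ we obtain a neutral process, with the same initial law of the free votes. Under $\mathbb P^k$ the initial vote of agent $0$ is fair and independent of them. The second process thus has density $1+\psi$ with respect to the first, where $\psi$ is as in Lemma 4 and $f$ is the conditional mean of the controlled vote. It follows that

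$$\left|\ln\frac{\mathbb P^{k+1}(E_t\mid E_{t-1})}{\mathbb P^{k}(E_t\mid E_{t-1})}\right|=\left|\ln\frac{1+\psi_{t-k}}{1+\psi_{t-k-1}}\right|\le2e_{t-k}.$$

Summing over $k$ proves (3.1) for any $K\ge2K_2$.

Finally, if two laws satisfy $|\ln(p/q)|\le\eta$ everywhere, then $|p-q|\le\eta\max(p,q)$, and

$$D(p\|q)\le\sum(p-q)\ln(p/q)\le2\eta^2 .$$

By the chain rule, the law of $Y^T$ given any message has divergence at most $2K^2h^2T$ from its law under $\mathbb P^\circ$. The mutual information is at most the average of these divergences, which proves (3.2). ∎

### 3.6. Many observed agents

For fixed $m$, we may replace $h^2$ by $\sum_{v\in S}h_v^2$ in (3.2), with other constants. On a tree of binary symmetric channels, this sum bounds the information for any number of leaves [2, 5]. The voter model behaves differently, because agents that are not influenced at all can help the receiver to remove noise. The mechanism is related to Mossel's reconstruction below the Kesten–Stigum bound for asymmetric channels [11].

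**Theorem 2.** *For every $0<\epsilon\le0.01$ there are networks with uniform neighborhood weights, and sets $S$, such that $\sum_{v\in S}h_v^2$ is arbitrarily small and $C\ge0.95\ln2$.*

*Proof.* Let $k$ be a large integer, $p=1/k$ and $d=\lfloor0.9k^2\rfloor$. Take a $d$-ary tree of depth $L$ rooted at agent $0$. Give each non-root vertex $i$ its own reference agent $i'$, which listens only to itself, and its own $k-1$ relays, which listen only to $i'$. Agent $i$ listens to its parent and to its relays. We observe the leaves and all reference agents. Then

$$\sum_{v\in S}h_v^2=(d\theta^2p^2)^L\le0.9^L .$$

Let agent $0$ vote by fair coins, and fix $t\ge2$. For $i$ at depth $l$, put $\sigma_i=s_i(t+l)$ and, if $l\ge1$, $z_i=s_{i'}(t+l-2)$. The $z_i$ are observed, and they are independent fair signs, independent of $\sigma_0$. Given them, $\sigma$ is a Markov chain on the tree, with

$$\mathbb E[\sigma_j\mid\sigma_i,z]=\theta p\,\sigma_i+\theta^2(1-p)z_j\qquad\text{for a child }j\text{ of }i.$$

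Let $\eta=0.005$ and $\theta'=(1-2\eta)\theta$. Working up from the leaves, we construct an estimate $\hat\sigma_i$ whose error probability is exactly $\eta$ for either value of $\sigma_i$. It uses only the leaves of the subtree of $i$, the $z_j$ of strict descendants, and private coins. At a leaf we reverse $\sigma_i$ with probability $\eta$.

At an internal vertex we take the sign of $\sum_j(\hat\sigma_j-\theta\theta'z_j)$, summed over the children, breaking ties at random. Given $\sigma_i=1$, the summands are bounded, independent and identically distributed. Their mean is $\theta'p$, and their variance tends to $1-\theta^2\theta'^2$ as $k\to\infty$. By the central limit theorem, the error probability tends to the standard normal tail at

$$\Big(\frac{0.9\,\theta'^2}{1-\theta^2\theta'^2}\Big)^{1/2}>2.9,$$

where we used $\theta\ge0.98$. This tail is below $0.002$. For some $k$ independent of $L$, the error is therefore below $\eta$, and by symmetry it is the same for $\sigma_i=-1$. An additional random reversal makes it exactly $\eta$.

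At the root, Fano's inequality gives $I(s_0(t);Y^T)\ge0.95\ln2$ for $2\le t\le T-L$. These inputs are independent, so summing over $t$ proves the theorem. ∎

## 4. The 1D Voter model

### 4.1. Presentation

We now take the line of [1], where $P_{ii}=P_{i,i-1}=1/2$, and we observe $S=\{n\}$. With $\lambda=\theta/2$, counting paths gives

$$h(\tau)=\binom{\tau-1}{n-1}\lambda^\tau,\qquad h=\gamma^n,\qquad\gamma=\frac{\lambda}{1-\lambda}=\frac{1-2\epsilon}{1+2\epsilon}=e^{-1/\ell_c}.$$

Here we can also determine the dependence on the noise.

**Theorem 3.** *There are absolute constants $c,c'>0$ such that, for all $n\ge1$ and $0\le\epsilon<1/2$,*

$$c\,\sqrt{\epsilon+1/n}\;e^{-2n/\ell_c}\le C\le C_{\rm fb}\le c'\,\sqrt{\epsilon+1/n}\;e^{-2n/\ell_c},$$

*where $\ell_c=\infty$ when $\epsilon=0$.*

The capacity thus decays over half the control length. For fixed positive noise, it is exponentially smaller than that of the memoryless cascade of [1], which is of order $\theta^{2n}$. Without noise the influence is $1$ and the cascade carries one bit per iteration, but the capacity of the line is of order $n^{-1/2}$.

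In the proof we write $\xi=(\epsilon+1/n)^{-1/2}$.

### 4.2. Lower bound

We apply Lemma 1. The law $h(\tau)/h$ is negative binomial, with variance $n\lambda/(1-\lambda)^2\le2n$. By Chebyshev's inequality we may take $L=\lceil4\sqrt n\rceil$. Since $\gamma\le e^{-4\epsilon}$,

$$Lh^2\le5\sqrt n\,e^{-8\epsilon n}\le5\xi .$$

To estimate $\chi$, extend the marks to negative times, which can only create meetings. Let $\pi_x$ be the probability that the lineages of $(n,t)$ and $(n-x,t)$ meet. The lineage of $(n,t+j)$ visits $(n-x,t)$ with probability at most $\binom jx2^{-j}$, and these numbers sum to $2$ over $j$. Counting both orders of $t$ and $t'$, we may take $\chi=4\sum_{x=0}^n\pi_x$.

Until they meet, the two lineages can be generated by independent walks with fair steps $0$ or $-1$, killed independently. The difference $\Delta_l$ of the distances they travel is a martingale with variance $1/2$ per step. The number $\zeta$ of steps of the first lineage is a stopping time, if its killing time is revealed at the start. It satisfies $\mathbb E\zeta\le\min(2n,1/2\epsilon)\le4\xi^2$. A meeting requires $\max_{l\le\zeta}\Delta_l\ge x$. Doob's $L^2$ inequality then gives

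$$\sum_x\pi_x\le1+\mathbb E\max_{l\le\zeta}\Delta_l\le1+\sqrt{2\,\mathbb E\zeta}\le1+\sqrt8\,\xi .$$

As $\xi^2\ge2/3$, we get $\chi\le17\xi$. Lemma 1 yields $C\ge\gamma^{2n}/(352\,\xi)$.

### 4.3. Upper bound

We use a second representation, in which all the noise sits on the steps between different agents. With probability $\lambda$, the site $(i,t)$ points to $(i,t-1)$ and copies it exactly. Otherwise it points to $(i-1,t-1)$ and multiplies that vote by an independent sign of mean $\gamma$. Since $(1-\lambda)\gamma=\lambda$, this reproduces (2.1). The pointers up to time $T$ form a forest $\mathcal F$, independent of $M$, with roots at time $0$ and at agent $0$.

Let $l=\min(n,\lceil1/4\epsilon\rceil)-1$. Call $t$ and $t+1$ *joined* if $t\ge l$ and the paths from $(n,t)$ and $(n,t+1)$ coincide at time $t-l$. Their gap at time $t$ is $0$ or $1$. During the next $l$ steps it moves by $+1$ or $-1$ with probability $\lambda(1-\lambda)$ each, until it vanishes.

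If $l>0$, then $\epsilon<1/4$ and $\lambda(1-\lambda)\ge3/16$. For $t\ge l$, the reflection principle therefore bounds the probability of not being joined by $c_1/\sqrt{l+1}$, with an absolute constant $c_1\ge1$. The same bound is trivial for $l=0$. The times $1,\dots,T$ thus split into $N$ maximal runs of joined times, with

$$\mathbb EN\le l+1+\frac{c_1T}{\sqrt{l+1}}.\tag{4.1}$$

We use the following form of the Evans–Schulman bound ([2]; see [3, Corollary 7]). In a tree of independent binary symmetric channels, with any law at the root, the information between the root and a set of vertices is at most $\ln2\sum_x\rho_x^2$. Here $x$ ranges over the set, and $\rho_x$ is the product of the edge correlations from the root to $x$.

Fix $\mathcal F$. Let $B_j$ be the observed votes in the tree rooted at $(0,j)$, and let $N_j$ be the number of runs in that tree. All paths of one run leave agent $n-l$ from the same site, for which $\rho_x=\gamma^{n-l}$. The votes $B_j$ depend on the root only through these sites. The channel from $s_0(j)$ to $B_j$ therefore has capacity at most $N_j\gamma^{2(n-l)}\ln2$.

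Let $H_j$ consist of the $B_i$ with $i<j$ and the observed votes in the trees with free roots. The latter are independent of $M$ given $\mathcal F$. The signs in the tree of $(0,j)$ occur after time $j$ and belong to no other tree. Given $\mathcal F$, they are independent of $(M,H_j,s_0(j))$, even with feedback. Hence

$$I(M;Y^T)\le I(M;Y^T\mid\mathcal F)\le\sum_jI\big(s_0(j);B_j\mid\mathcal F,H_j\big)\le\gamma^{2(n-l)}\,\mathbb EN\,\ln2 .$$

If $l>0$, then $\gamma^{-1}\le1+8\epsilon$ and $l\le1/4\epsilon$, so $\gamma^{-2l}\le e^4$ in all cases. Also $(l+1)^{-1/2}\le2/\xi$. Together with (4.1), this proves Theorem 3. ∎

## 5. Capacity and control theory

Take $S=\{v\}$ and fix $0<\epsilon<1/2$. The mean votes obey the linear system $x(t+1)=Ax(t)+bu(t)$, with output $x_v$. Its impulse response is $h(\tau)$ and its static gain is $h$. The observability Gramian $W^o$ used in [1] measures a different quantity, $b^{\mathsf T}W^ob=\sum_\tau h(\tau)^2$.

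Both can be read from the delayed mutual information $w(\tau)=I(s_0(t);s_v(t+\tau))$ under $\mathbb P^\circ$. The two votes are fair with correlation $h(\tau)$, so $h(\tau)^2/2\le w(\tau)\le h(\tau)^2\ln2$. With constants depending only on $\epsilon$, Theorem 1 gives

$$b^{\mathsf T}W^ob\asymp\sum_\tau w(\tau),\qquad C\asymp C_{\rm fb}\asymp\Big(\sum_\tau\sqrt{w(\tau)}\Big)^2 .$$

Pairwise measurements therefore determine the order of the capacity, provided that their square roots are added. On the line, the local limit theorem gives $\max_\tau h(\tau)=O_\epsilon(h/\sqrt n)$. There the Gramian underestimates the capacity by a factor of order at least $\sqrt n$.

## 6. Conclusions

For a fixed positive noise and a fixed number of observed agents, the influence measured by forcing determines the capacity of every voter network up to constant factors. Neither coding nor full knowledge of the state improves on slow forcing by more than such a factor. On the line we obtained the order of the capacity uniformly in the length and the noise.

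We have not determined the best dependence of $K$ on $\epsilon$ and $m$. It also remains open whether $\sum_{v\in S}h_v^2$ bounds the capacity, up to a factor independent of $S$, when the noise is close to $1/2$.

## Appendix A. Proof of the path estimate (3.6)

We follow the expansion behind Khas'minskii's lemma [12]. Let $\Phi=\operatorname{diag}(\varphi_1,\dots,\varphi_n)$. Expanding the product bounds the left side of (3.6) by $\sum_{k\ge0}g(\Phi G)^kb$. Since $gb=h$, it suffices to show that $g\Phi G\le g/2$ entrywise.

Take $\delta=2^{-J}$, and let $D_j=\{i:2^{-j-1}\le g_i<2^{-j}\}$ for $j\ge J$. Put $g_i^{(k)}=(\mathbf 1_S^{\mathsf T}A^k)_i$. Then

$$g_i^{(k)}\le\min(g_i,m\theta^k)\le g_i^{1-\alpha/2}(m\theta^k)^{\alpha/2}.$$

For $i\in D_j$ this gives

$$\sum_{k\ge0}(k+1)g_i^{(k)}\le K_3\,2^{j\alpha/2}g_i,\qquad K_3=(2m)^{\alpha/2}\sum_{k\ge0}(k+1)\theta^{k\alpha/2}.$$

The sum $\sum_{i\in D_j}g_iG_{iz}$ is the weight of the paths from $S$ to $z$, each counted once for every visit to $D_j$. A path whose last visit occurs at step $k$ has at most $k+1$ visits. Let $G^j_{iz}$ be the weight of the paths from $i$ to $z$ that avoid $D_j$ after their starting point. Splitting at the last visit, we obtain

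$$\sum_{i\in D_j}g_iG_{iz}\le\sum_{i\in D_j}\sum_k(k+1)g_i^{(k)}G^j_{iz}\le K_32^{j\alpha/2}\sum_{i\in D_j}g_iG^j_{iz}\le K_32^{j\alpha/2}g_z .$$

On $D_j$ we have $\varphi_i\le2K_12^{-j\alpha}$, and agents with $g_i=0$ contribute nothing. Hence

$$(g\Phi G)_z\le2K_1K_3\sum_{j\ge J}2^{-j\alpha/2}\,g_z .$$

For $J$ large enough, depending only on $\epsilon$ and $m$, this is at most $g_z/2$, and also $K_1\delta^\alpha\le1/2$. ∎

## Appendix B. Proof of the explicit bound (3.4)

We use a conditional second moment argument in the spirit of [13, 14]. Put $h_0=1$ and $g_0=h$.

Group the observed sites up to time $T$ into classes whose lineages merge. Let $x_c=(i_c,t_c)$ be the first site common to the lineages of class $c$. Let $\Gamma$ record the classes and their lineages down to the sites $x_c$. It is independent of $M$. Given $\Gamma$, the record $Y^T$ is equivalent to the votes $\sigma_c$ of the sites $x_c$.

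Given $\Gamma$, the lineages of the $x_c$ are distributed as independent lineages, conditioned to avoid each other and the recorded parts of the other classes. Suppose that one of them goes from a free site to agent $0$. Replacing it by an immediate sign, which has weight $2\epsilon$, preserves these constraints. Hence, for any set $B$ of classes,

$$\mathbb P(\text{all classes of }B\text{ reach agent }0\mid\Gamma)\le\prod_{c\in B}\frac{h_{i_c}}{2\epsilon}.$$

Given all lineages and $M$, the classes that do not reach agent $0$ have independent fair votes, and the other votes are fixed. The same product therefore bounds $|\mathbb E[\prod_{c\in B}\sigma_c\mid\Gamma,M]|$. By Jensen's inequality and Parseval's identity, the divergence of the conditional law of $(\sigma_c)$ from the uniform law is at most

$$\ln\sum_B\prod_{c\in B}\frac{h_{i_c}^2}{4\epsilon^2}\le\sum_c\frac{h_{i_c}^2}{4\epsilon^2}.$$

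The expectation of the right side bounds $I(M;Y^T\mid\Gamma)$, and hence $I(M;Y^T)$.

A site $(i,t)$ is one of the $x_c$ with probability at most $g_i^2$. For $i\in S$ this is trivial. Otherwise two lineages of observed sites must first meet there, and we sum over the pairs. Thus

$$C\le\frac1{4\epsilon^2}\sum_{i=0}^n(g_ih_i)^2.$$

Splitting paths at their first visit to a free agent $i$ gives $g_ih_i\le G_{ii}h\le h/2\epsilon$, and $g_0h_0=h$ obeys the same bound. Counting all visits gives

$$\sum_{i=0}^ng_ih_i=\sum_\tau(\tau+1)h(\tau)\le\sum_{l\ge0}\min(h,m\theta^l)\le\frac h{2\epsilon}\Big(2+\ln\frac mh\Big).$$

Multiplying these estimates proves (3.4). ∎
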